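# The Optimal Accuracy of Truthful Reputation Systems for Gaussian Raters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reputation systems give more weight to users who agree with the consensus, so a user can buy influence by imitating it. We determine how accurate a reputation system can be once this incentive is removed. In our model users have Gaussian noise with finitely many private levels, belong to verifiable provenance classes, and want the published scores to be close to their own opinions in squared distance. Each user rates $k$ items, each item has $d$ raters with a fixed provenance mix, and the scores already on display have error variance $\tau^2$. Let $d$, $k/\log d$ and $d\tau^2$ tend to infinity, with $k\tau^2\to\kappa\in[0,\infty]$. Consider systems without payments and with polynomially bounded scores, in which lying gains a user only $o(1/d)$ per item in expectation. We prove that their least mean square error is $(1+o(1))/(dI_\kappa)$, where $I_\kappa$ is given by an explicit convex projection. A linear-time algorithm that knows the model parameters attains this error. For a single class with noise level $\sigma$, we have $I_0=(\mathbb E\,\sigma^{-1})^2$ and $I_\infty=\mathbb E\,\sigma^{-2}$. At $\kappa=\infty$ truthfulness is therefore free. At $\kappa=0$ no such system improves on a provenance-weighted median by more than the factor $\pi/2$. If truthfulness must be a dominant strategy, this limit holds for every $\kappa$, even with arbitrary payments.

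*Keywords:* reputation system, rating provenance, truthfulness, Cramér–Rao bound

## 1. Introduction

An online rating system receives opinions of very unequal quality and rarely has a gold standard against which to check them. Iterative filtering methods [3, 4] and Rating through Voting (RTV) [2] use the consensus in its place: users who have agreed with it receive more weight. Rezvani, Ignjatovic and Bertino [1] multiply this behavioural trust by a second weight, derived from the *provenance* of a rating, such as whether its author is a member of staff. The aim is to obtain accurate scores even though users have an interest in the outcome.

These methods have mostly been evaluated against prescribed attacks. A user who understands the rule has a simpler option. Suppose that weights are inverse variances, and that the user divides all his disagreements with the displayed scores by ten. He now looks like an expert. His weight grows a hundredfold, and his pull on the scores grows tenfold. Drift towards the consensus has been reported in a deployed system that rewards agreement [5].

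This raises a question about reputation systems as a whole. *If users must have no reason to misreport, how much can still be gained by learning whom to trust?*

We answer it for Gaussian raters with quadratic preferences, in the asymptotic setting of Section 2. The answer depends on the number $\kappa=\lim k\tau^2$, which measures how much evidence one user's ratings provide on whether he has leaned on the displayed scores.

1. Among systems without payments, with polynomially bounded scores and with gains from lying of $o(1/d)$, the optimal error is $(1+o(1))/(dI_\kappa)$ for every $\kappa\in[0,\infty]$ (Theorem 4.1). The lower bound allows arbitrary ballots and arbitrary computation.
2. At $\kappa=0$ an optimal weight is a provenance factor divided by the user's standard deviation. Its error is $2/\pi$ times that of a weighted median which uses provenance alone. At $\kappa=\infty$, inverse-variance weights combined with a test for copying are asymptotically truthful and attain the known-variance bound. The gap between $1/I_0$ and $1/I_\infty$ can be any factor.
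3. For dominant-strategy truthfulness we prove a finite-sample bound on every rating graph, with arbitrary payments. It confines such systems to the accuracy of the case $\kappa=0$, and it is asymptotically attained, using payments, when all users rate all items (Theorem 4.3).

If a displayed score summarises $d_0$ earlier ratings, then $\tau^2$ is of order $1/d_0$, and $\kappa$ is of order $k/d_0$. Informally, reputation delivers its full benefit only when users rate many more items than there are ratings behind each displayed score.

Section 2 sets out the model. Section 3 defines $I_\kappa$ and the algorithm, and Section 4 proves optimality. Section 5 evaluates $I_\kappa$. Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries and Problem Statement

**2.1. Basic Concepts and Notation.** There are $n$ users and $m$ items. User $r$ rates a set $L_r$ of $k$ items, and item $l$ is rated by a set $N_l$ of $d$ users. Each user has a verifiable provenance class $c(r)$ from a fixed finite set. Every $N_l$ contains $p_cd$ users of class $c$, where the $p_c>0$ are fixed. The rating graph is otherwise arbitrary and may be very sparse.

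We measure all ratings and scores relative to the scores currently displayed. Given what is public, the vector of true qualities is $\theta\sim N(0,\tau^2\mathrm{Id}_m)$, with $0<\tau\le1$. User $r$ privately knows his *level* $\sigma_r$ and his opinion
$$x_r=\theta_{L_r}+\sigma_rZ_r,\qquad Z_r\sim N(0,\mathrm{Id}_k).\tag{1}$$
The level has a fixed law $\nu_{c(r)}$ with finite support $\Sigma_{c(r)}\subset(0,\infty)$. The variables $\theta$, $\sigma_r$ and $Z_r$ are all independent. Gaussian noise with user-dependent variance is also the model behind the simulations in [1].

A *system* is a possibly randomized map from the messages $(\sigma_r,x_r)_{r\le n}$ to scores $F\in\mathbb R^m$. It may depend on the graph, the classes, the laws $\nu_c$ and $\tau$. Its *risk*, under truthful messages, is
$$R=\frac1m\mathbb E\|e\|^2,\qquad e=F-\theta.$$
We consider sequences of instances along which
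$$d\to\infty,\qquad \frac{k}{\log d}\to\infty,\qquad d\tau^2\to\infty,\qquad k\tau^2\to\kappa\in[0,\infty].\tag{2}$$
The third condition says that the new ratings carry much more information than the display.

**2.2. Trust and Provenance.** In [1], the vote of user $r$ on item $l$ is weighted by $T_r^{\alpha}\,w_p(r,l)$. The trust $T_r$ is computed from reports, which the user controls. The provenance weight $w_p$ is computed from contextual attributes. We take these to be verifiable and represent them by the class $c(r)$. A user can imitate any level within his class, but cannot change class.

**2.3. Problem Statement.** As in strategic estimation and regression [6, 7, 8], a user wants the scores to reflect his own opinion. His *loss* is $\|F_{L_r}-x_r\|^2/k$.

**Definition 1.** A system is *$\varepsilon$-truthful* if, when the other users are truthful, no user can lower his expected loss by more than $\varepsilon/d$ by sending a randomized function of $(\sigma_r,x_r)$ in place of $(\sigma_r,x_r)$. A sequence of systems is *admissible* if it is $\varepsilon$-truthful with $\varepsilon\to0$ and its scores satisfy $|F_l|\le(dk)^{C}$ for some constant $C$.

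The scale $1/d$ is that of a user's whole influence. For example, plain averaging is not admissible, because doubling one's ratings gains order $1/d$. The bound on the scores holds on any fixed rating scale. It excludes enormous punishments on extremely rare events, of the kind studied by Mirrlees [9].

Our problem is to find the least risk of an admissible sequence. This also covers systems that do not try to be truthful. Composing any system, with any ballots, with a Bayes–Nash equilibrium gives a $0$-truthful system. A lower bound for admissible sequences therefore applies to RTV, and to every iterative filter with bounded scores, in every equilibrium.

## 3. Reputation Aggregation System

**3.1. Level and Slope.** A user can disguise his opinion by scaling it and adding noise. A user of level $\sigma$ who scales by $\lambda$ can produce a report of the form $\lambda\theta+sZ'$ whenever $|\lambda|\le s/\sigma$. We call $s$ the level of this report and $\lambda$ its *slope*. An honest report has slope $1$.

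The system can read $s$ from the length of the report. It can estimate $\lambda$ by regressing the report on the new consensus, but only with a standard error of about $s/\sqrt{k\tau^2}$. This is how $\kappa$ enters.

**3.2. Truthful Information.** Let $\mathcal H$ be the Hilbert space of square-integrable functions $\psi(c,\sigma,\xi)$, where $c\sim p$, $\sigma\sim\nu_c$, and $\xi\sim N(0,1)$ is independent of both. One should think of $\xi$ as the standardized error of the estimated slope. The value $\psi$ is the user's *pull*, that is, his weight multiplied by his level. Inverse-variance weighting has pull $\psi^\circ=1/\sigma$.

**Definition 2.** For $0\le\kappa<\infty$, let $\mathcal K_\kappa$ be the set of $\psi\in\mathcal H$ such that
$$\rho\;\mathbb E\,\psi\!\left(c,s,\xi+\sqrt\kappa\Big(\frac\rho\sigma-\frac1s\Big)\right)\le\mathbb E\,\psi(c,\sigma,\xi)\tag{3}$$
for all $c$, all $s,\sigma\in\Sigma_c$ and all $\rho\in[-1,1]$. The expectations are over $\xi$. The *truthful information* is
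$$I_\kappa=\|\Pi_\kappa\psi^\circ\|^2=\max_{\psi\in\mathcal K_\kappa}\big(2\langle\psi,\psi^\circ\rangle-\|\psi\|^2\big),$$
where $\Pi_\kappa$ is the projection onto $\mathcal K_\kappa$. We also put $I_\infty=\|\psi^\circ\|^2$.

Write $\ell_\beta(\xi)=e^{\beta\xi-\beta^2/2}$, so that $\mathbb E\,\psi(c,s,\xi+\beta)=\mathbb E[\psi(c,s,\xi)\ell_\beta(\xi)]$. The constraints (3) are therefore continuous on $\mathcal H$, uniformly in $\rho$, and $\mathcal K_\kappa$ is a closed convex cone.

For $\kappa=0$, (3) says that $\mathbb E\,\psi(c,\sigma,\xi)$ is nonnegative and does not depend on $\sigma$. With $h_c=\mathbb E_{\nu_c}\sigma^{-1}$, this gives $\Pi_0\psi^\circ=h_c$ and
$$I_0=\sum_cp_ch_c^2,\qquad I_\infty=\sum_cp_c\,\mathbb E_{\nu_c}\sigma^{-2}.\tag{4}$$

**3.3. Aggregation.** The algorithm uses *trust functions* $g_c(s,\lambda)$, which are bounded and Lipschitz in $\lambda$. When $\kappa=0$ we require that they do not depend on $\lambda$. When $\kappa=\infty$ we read $1/\sqrt\kappa$ as $0$. Put
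$$G_c(s,\lambda)=\mathbb E\,g_c\big(s,\lambda+s\xi/\sqrt\kappa\big),\qquad A=\mathbb E\,G_c(\sigma,1),\qquad V=\mathbb E\big[\sigma^2g_c(\sigma,1+\sigma\xi/\sqrt\kappa)^2\big],$$
where $A$ and $V$ are also averaged over $c$ and $\sigma$. We require $A>0$. The algorithm ignores declared levels and uses only the ratings.

> **Algorithm 1.** Let $\delta=(\log(dk)/k)^{1/4}$.
>
> 1. If $\big|\|x_r\|^2/k-\tau^2-s^2\big|\le\delta$ for some $s\in\Sigma_{c(r)}$, *admit* user $r$ at the least such level $s_r$. Otherwise replace $x_r$ by $0$ and set all his weights $w_{rl}$ to $0$.
> 2. For each item, compute $\bar x_l=\frac1d\sum_{r\in N_l}x_{rl}$.
> 3. For each admitted $r$ and each $l\in L_r$, compute
> $$\lambda_{rl}=\frac1{k\tau^2}\sum_{j\in L_r\setminus\{l\}}x_{rj}\bar x_j,\qquad w_{rl}=g_{c(r)}(s_r,\lambda_{rl}).$$
> 4. Let $W_l=\sum_{r\in N_l}w_{rl}$. If $W_l\ge Ad/2$, return $F_l=W_l^{-1}\sum_{r\in N_l}w_{rl}x_{rl}$. Otherwise return $F_l=\bar x_l$.

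We use the following trust functions.

* For $\kappa=0$, take $g_c(s,\lambda)=h_c/s$.
* For $0<\kappa<\infty$, take $g_c(s,\lambda)=s^{-1}\tilde\psi\big(c,s,\sqrt\kappa(\lambda-1)/s\big)$, where $\tilde\psi$ is a bounded Lipschitz approximation of $\Pi_\kappa\psi^\circ$ in $\mathcal H$.
* For $\kappa=\infty$, take $g_c(s,\lambda)=s^{-2}(1-|\lambda-1|/\eta_0)_+$. Here $\eta_0\in(0,1)$ is chosen so that $\sqrt{(s^2+1)/(\sigma^2+1)}\le1-\eta_0$ whenever $s<\sigma$ are levels of one class.

The first and last choices correspond to the inverse-distance and inverse-squared-distance weights of [3] and [4], which serve as baselines in [1].

**3.4. Algorithm Complexity.** All the sums of one user in step 3 follow from one inner product, by subtracting one term at a time. Given the trust functions, the algorithm thus takes $O(nk)$ operations and needs no iteration.

## 4. General Proof of Optimality

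**Theorem 4.1.** *In the model of Section 2.1, assume (2).*

*(i) Every admissible sequence of systems satisfies $\liminf dR\ge1/I_\kappa$.*

*(ii) Algorithm 1 gives an admissible sequence with $dR\to1/I_\kappa$. For $0<\kappa<\infty$, the approximation $\tilde\psi$ is to be refined sufficiently slowly along the sequence.*

**4.1. Notation and Definitions.** For each user put
$$t_r=\frac{\theta_{L_r}}{\|\theta_{L_r}\|},\qquad \xi_r=\langle Z_r,t_r\rangle,\qquad Z_r^\perp=Z_r-\xi_rt_r.$$
Given $\theta$, the variables $\sigma_r,\xi_r,Z_r^\perp$ are all independent, $\xi_r$ is standard normal, and $Z^\perp_{rl}$ is centred with variance at most $1$. Also, $t_r$ is independent of $\|\theta_{L_r}\|$, and $\mathbb E\,t_{rl}^2=1/k$.

We use two facts. The first is the identity behind the van Trees inequality [10]. Let
$$S_l=\sum_{r\in N_l}\frac{Z_{rl}}{\sigma_r}-\frac{\theta_l}{\tau^2}.$$
This is the derivative in $\theta_l$ of the joint log-density of $\theta$ and the opinions, given the levels. It therefore has mean zero given the messages, so $\mathbb E[F_lS_l]=0$. Since $\mathbb E[\theta_lS_l]=-1$, we obtain
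$$\mathbb E[e_lS_l]=1.\tag{5}$$

Second, suppose that for each $l$ the variables $(D_{rl})_{r\in N_l}$ are independent and centred given $\theta$, with $\sum_{r\in N_l}\mathbb E D_{rl}^2\le dv$. Then the Cauchy–Schwarz inequality gives
$$\Big|\frac1m\sum_l\mathbb E\Big[e_l\sum_{r\in N_l}D_{rl}\Big]\Big|\le\sqrt{dR\,v}.\tag{6}$$

**4.2. The Lower Bound.**

*Proof of Theorem 4.1(i).* By (5) and Cauchy–Schwarz, $R\ge1/(dI_\infty+\tau^{-2})$. This settles the case $\kappa=\infty$.

Now let $\kappa<\infty$. Then $\tau\to0$, and $k/d\to0$ by (2), so the scores are bounded by a fixed power of $d$. We may pass to a subsequence along which $dR$ converges to its lower limit $R_0$, and assume that $R_0<\infty$.

*Step 1: every system has a pull.* For $\phi\in\mathcal H$ define
$$\Lambda(\phi)=\frac1m\sum_l\mathbb E\Big[e_l\sum_{r\in N_l}\phi(c(r),\sigma_r,\xi_r)Z_{rl}^\perp\Big].$$
By (6), $|\Lambda(\phi)|\le\sqrt{dR}\,\|\phi\|$. By weak compactness, there are a further subsequence and a $\psi\in\mathcal H$ such that
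$$\Lambda(\phi)\to\langle\psi,\phi\rangle\ \text{ for all }\phi,\qquad\|\psi\|^2\le R_0.$$

Average (5) over $l$. The term containing $\theta_l/\tau^2$ is at most $\sqrt R/\tau\to0$ in absolute value. Replacing $Z_{rl}$ by $Z^\perp_{rl}$ costs $O(k^{-1/2})$, by (6) with $D_{rl}=\xi_rt_{rl}/\sigma_r$. Hence
$$\langle\psi,\psi^\circ\rangle=1.\tag{7}$$

*Step 2: a family of deviations.* Fix $c,s,\sigma,\rho$ as in (3), and put $\lambda=\rho s/\sigma$. Let a user $r$ of class $c$ be truthful unless $\sigma_r=\sigma$. In that case he declares level $s$ and reports
$$x'=\lambda x_r+s\sqrt{1-\rho^2}\,Y=\lambda\theta_{L_r}+sZ',\qquad Z'=\rho Z_r+\sqrt{1-\rho^2}\,Y,$$
where $Y$ is a fresh standard normal vector.

Given $\theta$, this message is distributed as a truthful message of level $s$ whose standardized noise is shifted by $\beta_rt_r$, where
$$\beta_r=\Big(\frac\rho\sigma-\frac1s\Big)\|\theta_{L_r}\|.$$
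The likelihood ratio of the shift is $\Gamma_r=\ell_{\beta_r}(\xi_r)$.

Write $\mathbb E_s$ for expectation under truthful play given $\sigma_r=s$. Expand
$$\|F_{L_r}-x_r\|^2=\|e_{L_r}\|^2-2\sigma\langle e_{L_r},Z_r\rangle+\sigma^2\|Z_r\|^2,$$
and use $\mathbb E[Z_r\mid Z']=\rho Z'$. Then $\varepsilon$-truthfulness gives
$$2\sigma\Big(\rho\,\mathbb E_s\big[\Gamma_r\langle e_{L_r},Z_r-\beta_rt_r\rangle\big]-\mathbb E_\sigma\langle e_{L_r},Z_r\rangle\Big)\le\mathbb E_s\big[\Gamma_r\|e_{L_r}\|^2\big]-\mathbb E_\sigma\|e_{L_r}\|^2+\frac{\varepsilon k}{d\,\nu_c(\sigma)}.$$
Put $\chi_r^s=\mathbf 1\{c(r)=c,\ \sigma_r=s\}/\nu_c(s)$. Sum over the $p_cmd/k$ users of class $c$ and divide by $m$:
$$\frac{2\sigma}m\sum_l\mathbb E\Big[e_l\sum_{r\in N_l}\big(\rho\chi_r^s\Gamma_r(Z_{rl}-\beta_rt_{rl})-\chi_r^\sigma Z_{rl}\big)\Big]\le\frac1m\sum_l\mathbb E[e_l^2D_l]+o(1),\tag{8}$$
where $D_l=\sum_{r\in N_l}(\chi_r^s\Gamma_r-\chi_r^\sigma)$.

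*Step 3: the right side of (8) tends to zero.* This step shows that a system cannot deter lying by spoiling the scores. For each fixed $a>0$,
$$\mathbb E\exp(a\|\theta_{L_r}\|^2)=(1-2a\tau^2)^{-k/2}=O(1).\tag{9}$$
Thus every fixed moment of $\Gamma_r$ is bounded along the sequence. Given $\theta$, the terms of $D_l$ are independent and centred. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|D_l|^q=O(d^{q/2})$ for each fixed $q\ge2$.

Splitting at $|D_l|=d^{3/4}$, we obtain
$$\mathbb E[e_l^2|D_l|]\le d^{3/4}\,\mathbb E e_l^2+(\mathbb E e_l^4)^{1/2}\,O\big(d^{3/4-q/8}\big).$$
The first term averages to $d^{3/4}R\to0$. The second tends to zero for large $q$, because the scores are polynomially bounded.

*Step 4: the left side of (8).* Let $\beta=\sqrt\kappa(\rho/\sigma-1/s)$, so that $\beta_r\to\beta$ in probability. We have
$$\Gamma_r(Z_{rl}-\beta_rt_{rl})-\ell_\beta(\xi_r)Z_{rl}^\perp=(\Gamma_r-\ell_\beta(\xi_r))Z^\perp_{rl}+\Gamma_r(\xi_r-\beta_r)t_{rl}.$$
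Both terms on the right are centred given $\theta$ and $\sigma_r$. The second moment of the first is at most
$$\mathbb E\big[e^{\beta_r^2}-2e^{\beta_r\beta}+e^{\beta^2}\big],$$
which tends to zero by (9). The second moment of the other is $k^{-1}\mathbb E[(1+\beta_r^2)e^{\beta_r^2}]=O(1/k)$.

By (6), we may therefore replace $\Gamma_r(Z_{rl}-\beta_rt_{rl})$ in (8) by $\ell_\beta(\xi_r)Z^\perp_{rl}$, at a cost of $o(1)$. In the same way we replace $\chi_r^\sigma Z_{rl}$ by $\chi_r^\sigma Z^\perp_{rl}$. The left side of (8) is now a value of $\Lambda$ at a fixed element of $\mathcal H$, and it converges to
$$2\sigma p_c\big(\rho\,\mathbb E\,\psi(c,s,\xi+\beta)-\mathbb E\,\psi(c,\sigma,\xi)\big).$$
By Step 3 this limit is at most zero. Hence $\psi\in\mathcal K_\kappa$.

Finally, every member of the cone satisfies $\langle\psi,\psi^\circ\rangle\le\langle\psi,\Pi_\kappa\psi^\circ\rangle$. Together with (7), this yields $1\le\|\psi\|\sqrt{I_\kappa}\le\sqrt{R_0I_\kappa}$. ∎

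**4.3. Analysis of the Algorithm.** The lower bound used only a small family of deviations. We now show that, against Algorithm 1, no other deviation does better. Define
$$\bar\lambda(s,\sigma)=\begin{cases}s/\sigma,&\kappa<\infty,\\ \sqrt{(s^2+\tau^2)/(\sigma^2+\tau^2)},&\kappa=\infty.\end{cases}$$

**Lemma 4.2.** *Assume (2) and fix trust functions as in Section 3.3. Then Algorithm 1 has $|F_l|=O(\sqrt k)$ and $dR\to V/A^2$. Suppose also that, for some $\eta\ge0$,*
$$\lambda\,G_c(s,\lambda)\le G_c(\sigma,1)+\eta\qquad\text{for all }c,\ \ s,\sigma\in\Sigma_c,\ \ |\lambda|\le\bar\lambda(s,\sigma).\tag{10}$$
*Then the algorithm is $\varepsilon$-truthful with $\varepsilon=2\eta\,\sigma_{\max}^2/A+o(1)$, where $\sigma_{\max}$ is the largest level.*

*Proof.* In both cases of step 4 we have $F_l=\sum_{r\in N_l}\omega_{rl}x_{rl}$, with $\sum_r\omega_{rl}=1$ and $|\omega_{rl}|=O(1/d)$. After step 1 every report has squared norm $O(k)$. This gives the bound on $F_l$.

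Let one user $r_0$ follow an arbitrary strategy, while all others are truthful. Write $\sigma,x$ for his true level and opinion, $x'$ for his report after step 1, and $s$ for his level if he is admitted. All estimates below are uniform over $r_0$ and his strategy.

*Step 1: admission.* Given $\sigma_r$, a truthful report has law $N(0,(\sigma_r^2+\tau^2)\mathrm{Id}_k)$. By the chi-square tail bound, it fails to be admitted at its true level with probability $e^{-\Omega(k\delta^2)}$. By (2), this is smaller than every fixed power of $1/(dk)$.

Each score depends on at most $d^2k$ users. We may therefore analyse the modified system in which all users other than $r_0$ are admitted at their true levels without a test. Both systems have polynomially bounded fourth moments, so the modification changes the risk and the loss of $r_0$ by $o(1/d)$.

*Step 2: the slopes.* This step is needed only when $\kappa>0$. Put
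$$\lambda_r^\circ=\frac{\langle x_r,\theta_{L_r}\rangle}{k\tau^2},$$
with $x'$ in place of $x_r$ when $r=r_0$. Substitute $\bar x_j=\theta_j+d^{-1}\sum_{i\in N_j}(x_{ij}-\theta_j)$ into the definition of $\lambda_{rl}$. The difference $\lambda_{rl}-\lambda_r^\circ$ has three parts.

* The omitted term $x_{rl}\theta_l/(k\tau^2)$ has expected absolute value $O(1/(k\tau))$. For $r=r_0$ this holds on average over $l\in L_{r_0}$.
* The terms with $i\in\{r,r_0\}$ have total expected absolute value $O(1/(d\tau^2))$, by Cauchy–Schwarz.
* The remaining terms involve noises $Z_{ij}$ that are independent of the report of $r$. Their sum has second moment $O(1/(k\tau^2\cdot d\tau^2))$.

All three bounds tend to zero. For a truthful user, moreover,
$$\lambda_r^\circ=\frac{\|\theta_{L_r}\|^2+\sigma_r\xi_r\|\theta_{L_r}\|}{k\tau^2}=1+\frac{\sigma_r\xi_r}{\sqrt\kappa}+o(1)\quad\text{in }L^1.$$

The pairs $(\sigma_r,\xi_r)$ are independent. For every $\kappa$, the Lipschitz property and the law of large numbers now give
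$$\frac{W_l}d\to A,\qquad d\sum_{i\in N_l\setminus\{r_0\}}\omega_{il}^2\sigma_i^2\to\frac V{A^2}\tag{11}$$
in probability, uniformly in $l$. The second quantity is bounded, so it also converges in mean.

*Step 3: the loss.* In the modified system, the weights on item $l$ do not depend on the noises $(Z_{il})_{i\ne r_0}$. This is why $l$ is omitted from $\lambda_{rl}$. When nobody deviates, the same observation and (11) give $dR\to V/A^2$.

For $l\in L_{r_0}$ it gives
$$\mathbb E(F_l-x_l)^2=\mathbb E\big(\omega_{r_0l}(x_l'-\theta_l)-(x_l-\theta_l)\big)^2+\frac{V/A^2+o(1)}d.$$
Let $w=g_{c(r_0)}(s,\lambda^\circ_{r_0})$, or $w=0$ if $r_0$ is not admitted. The errors $\Delta_l=d\,\omega_{r_0l}-w/A$ are bounded, and $k^{-1}\sum_l\mathbb E|\Delta_l|\to0$ by Step 2.

From now on, all vectors are restricted to $L_{r_0}$. We have $\mathbb E\|x'-\theta\|^2=O(k)$, and each $x_l-\theta_l$ has bounded fourth moment. Two applications of Cauchy–Schwarz therefore give
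$$\frac1k\sum_l\mathbb E\big|\Delta_l(x_l'-\theta_l)(x_l-\theta_l)\big|\to0.$$
The expected loss of $r_0$ is thus
$$\mathbb E\sigma^2+\frac1d\Big(\frac V{A^2}-\frac2A\,\mathbb E\Big[w\,\frac{\langle x'-\theta,x-\theta\rangle}k\Big]+o(1)\Big).\tag{12}$$

*Step 4: only the level and the slope matter.* Given $(\sigma,x,x')$, we can write
$$\theta=\frac{\tau^2}{\sigma^2+\tau^2}\,x+\tau'Y,\qquad\tau'=\frac{\tau\sigma}{\sqrt{\sigma^2+\tau^2}},$$
with $Y$ standard normal. Put
$$\lambda=\frac{\langle x',x\rangle}{k(\sigma^2+\tau^2)}.$$
Then
$$\frac{\langle x'-\theta,x-\theta\rangle}k=\lambda\sigma^2-\frac{\tau'\langle x',Y\rangle}k-\frac{\langle\theta,x-\theta\rangle}k=\lambda\sigma^2+O(k^{-1/2})\quad\text{in }L^2.$$
Furthermore, $\lambda_{r_0}^\circ$ is conditionally normal, with mean $\lambda$ and standard deviation $\tau'\|x'\|/(k\tau^2)$. For an admitted report and $\kappa>0$, this standard deviation tends uniformly to $s/\sqrt\kappa$. Here we use that $\tau\to0$ when $\kappa<\infty$.

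The expectation inside the bracket in (12) is therefore
$$\mathbb E\big[\sigma^2\lambda\,G_{c(r_0)}(s,\lambda)\big]+o(1),$$
where a report that is not admitted contributes $0$.

For an admitted report, Cauchy–Schwarz and the concentration of $\|x\|^2/k$ give $|\lambda|\le\bar\lambda(s,\sigma)+o(1)$, with the error tending to zero in $L^2$. As $G_c$ is bounded and Lipschitz, (10) bounds the last display by
$$\mathbb E\big[\sigma^2G_{c(r_0)}(\sigma,1)\big]+\eta\,\sigma_{\max}^2+o(1).$$
Reports that are not admitted are covered by the case $\lambda=0$ of (10).

For the truthful strategy, $s=\sigma$ with probability tending to one and $\lambda\to1$ in $L^2$. The same expectation is then $\mathbb E[\sigma^2G_{c(r_0)}(\sigma,1)]+o(1)$. Comparing the two values in (12) proves the lemma. ∎

*Proof of Theorem 4.1(ii).* For $\kappa=0$ we have $A=V=I_0$. If $|\lambda|\le s/\sigma$ then $\lambda h_c/s\le h_c/\sigma$, so (10) holds with $\eta=0$.

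For $\kappa=\infty$ we have $A=V=I_\infty$. If $s<\sigma$, then $\bar\lambda(s,\sigma)\le1-\eta_0$ because $\tau\le1$, and the left side of (10) vanishes. If $s\ge\sigma$, the left side is at most $s^{-2}\le\sigma^{-2}$, since $\lambda(1-|\lambda-1|/\eta_0)_+\le1$. Again $\eta=0$.

For $0<\kappa<\infty$ we have $A=\langle\tilde\psi,\psi^\circ\rangle$ and $V=\|\tilde\psi\|^2$. Both tend to $I_\kappa\ge I_0>0$ as $\tilde\psi\to\Pi_\kappa\psi^\circ$. Under the substitution $\rho=\lambda\sigma/s$, condition (10) with $\eta=0$ is exactly (3) for $\tilde\psi$. The constraints are uniformly continuous, so (10) holds with $\eta\to0$ as $\tilde\psi\to\Pi_\kappa\psi^\circ$. Apply Lemma 4.2 to successive approximations, and change from one to the next slowly enough. This gives $dR\to1/I_\kappa$, $\varepsilon\to0$ and $|F_l|\le dk$. ∎

**4.4. Dominant Strategies and Payments.** Algorithm 1 exploits the users' uncertainty about the new consensus. That uncertainty is of no use if truthfulness must hold whatever the others report. We now let the system also charge payments, which are added to the users' losses. We call it *strategyproof* if the truthful message minimizes each user's loss plus payment for every profile of the other messages, in expectation over the system's randomness. These expectations are assumed to be finite.

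**Theorem 4.3.** *Let $h_r=\mathbb E\,\sigma_r^{-1}$.*

*(a) In model (1), allow any rating graph, any $\tau>0$, and independent levels with arbitrary laws supported in a compact subset of $(0,\infty)$. Every strategyproof system, with any payments, has*
$$R\ge\Big(\frac1{\tau^2}+\frac1m\sum_r|L_r|\,h_r^2\Big)^{-1}.$$
*In the model of Section 2.1 this reads $R\ge1/(dI_0+\tau^{-2})$.*

*(b) In the model of Section 2.1, the item-by-item median with weights $h_r$ is strategyproof without payments, and $dR\to\pi/(2I_0)$ as $d\to\infty$.*

*(c) If in addition every user rates every item, there is a strategyproof system with payments for which $dR\to1/I_0$ as $d,m\to\infty$.*

*Proof.* (a) Assume $R<\infty$. Fix the other messages, and let $f,f'$ be the expected scores on $L_r$ when user $r$ sends $(\sigma,x)$ and $(s,x')$, respectively. Add the two incentive inequalities between these messages. The payments and second moments cancel, leaving the usual monotonicity condition [11]
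$$\langle f-f',x-x'\rangle\ge0.$$
Take $x=\theta_{L_r}+\sigma Z_r$ and $x'=\theta_{L_r}+sZ_r$, and average. This shows that
$$b_r(\sigma)=\mathbb E\big[\langle e_{L_r},Z_r\rangle\mid\sigma_r=\sigma\big]$$
is nondecreasing on a set of full measure. Since $1/\sigma$ is decreasing, Chebyshev's association inequality gives $\mathbb E[b_r(\sigma_r)/\sigma_r]\le h_r\,\mathbb E\,b_r(\sigma_r)$. Identity (5) holds on every graph, and summing it over $l$ yields
$$m\le\sum_l\mathbb E\Big[e_l\Big(\sum_{r\in N_l}h_rZ_{rl}-\frac{\theta_l}{\tau^2}\Big)\Big]\le\sqrt{mR}\,\Big(\sum_r|L_r|h_r^2+\frac m{\tau^2}\Big)^{1/2}.$$

(b) Let $M$ denote the lower weighted median. A user can move it only away from his own value, so it is strategyproof. Its error on an item is $M_0=M\big((\sigma_rz_r)_r\big)$, where the $z_r$ are independent standard normals.

The function
$$y\mapsto d^{-1/2}\sum_rh_r\operatorname{sgn}\big(\sigma_rz_r-y/\sqrt d\big)$$
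is nonincreasing and changes sign at $\sqrt d\,M_0$. For fixed $y$, a computation of mean and variance shows that it equals
$$d^{-1/2}\sum_rh_r\operatorname{sgn}z_r-y\sqrt{2/\pi}\,I_0+o(1)$$
in probability. By monotonicity, as in [12],
$$\sqrt d\,M_0-\frac{\sqrt{\pi/2}}{I_0\sqrt d}\sum_rh_r\operatorname{sgn}z_r\to0\tag{13}$$
in probability. Hoeffding's inequality gives $\Pr(|M_0|>y)\le2e^{-\Omega(dy^2)}$ for $y\le1$, and always $|M_0|\le\max_r|\sigma_rz_r|$. Hence $\mathbb E(\sqrt d\,M_0)^4$ is bounded, and (13) holds in $L^2$. This proves (b).

(c) Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and put $M_u=M\big((\langle u,x_r\rangle)_r\big)$. Publish the weighted projection median [13]
$$F=m\,\mathbb E_u[uM_u],$$
and charge every user $\mathbb E_uM_u^2-\|F\|^2/m$. A user with opinion $x$ then has loss plus payment equal to $\mathbb E_u(M_u-\langle u,x\rangle)^2$. Truthful reporting minimizes this for each $u$.

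The score is translation equivariant, so we may compute the risk at $\theta=0$:
$$R=m\,\mathbb E\big[\langle u,u'\rangle M_uM_{u'}\big],$$
where $u'$ is an independent copy of $u$. Given the levels, expand $M_0$ in Hermite polynomials of $(z_r)$. Let $a_i$ be the squared norm of the part of degree $i$, averaged over the levels. The noises projected on $u$ and on $u'$ have correlation $\langle u,u'\rangle$, so
$$R=\sum_{i\ge0}a_i\,m\,\mathbb E\langle u,u'\rangle^{i+1}\le a_1+\frac3{m+2}\,\mathbb E M_0^2.$$
Here we used that odd moments of $\langle u,u'\rangle$ vanish, while its second and fourth moments are $1/m$ and $3/(m(m+2))$. The series also shows that $R\ge a_1$. The degree-one part of $\operatorname{sgn}z$ is $\sqrt{2/\pi}\,z$, so (13) gives $da_1\to1/I_0$. ∎

## 5. Evaluation

The truthful information is additive over provenance classes, with weights $p_c$. We therefore consider one class with at least two levels. Write $u=1/\sigma$ and $h=\mathbb E u$, and let $\Delta=\max u-\min u$. By (4), $I_\infty-I_0=\operatorname{Var}u$.

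**5.1. Parameter Sensitivity Analysis.** The next result shows that $I_\kappa$ approaches its two extreme values, and that truthfulness has a strictly positive cost at every finite $\kappa$.

**Proposition 5.1.** *Let $\kappa<\infty$, and let $2\gamma$ be the least gap between values of $u$. Then*
$$I_0\le I_\kappa\le I_0+(e^{\kappa\Delta^2}-1)\operatorname{Var}u,\qquad I_\kappa<I_\infty,$$
*and $I_\infty-I_\kappa=O(e^{-\gamma^2\kappa/2})$ as $\kappa\to\infty$.*

*Proof.* The constant $h$ lies in $\mathcal K_\kappa$, so $I_\kappa\ge I_0$.

For $\psi\in\mathcal K_\kappa$, let $b(\sigma)$ and $v(\sigma)$ be the mean and standard deviation of $\psi(\sigma,\xi)$ over $\xi$. Put $a=(e^{\kappa\Delta^2}-1)^{1/2}$. Since $\operatorname{Var}\ell_\beta=e^{\beta^2}-1$, constraint (3) with $\rho=1$ gives $b(s)-b(\sigma)\le a\,v(s)$. With primes denoting an independent copy,
$$\operatorname{Cov}(b,u)=\mathbb E[(b-b')(u-u')_+]\le a\sqrt{\mathbb E v^2\,\operatorname{Var}u}.$$
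Consequently
$$2\langle\psi,\psi^\circ\rangle-\|\psi\|^2\le\big(2h\,\mathbb E b-(\mathbb E b)^2\big)+\big(2a\sqrt{\mathbb E v^2\,\operatorname{Var}u}-\mathbb E v^2\big)\le h^2+a^2\operatorname{Var}u.$$

Next, $I_\infty-I_\kappa$ is the squared distance from $\psi^\circ$ to the closed cone $\mathcal K_\kappa$. It is positive, because $\psi^\circ$ violates (3) for $\rho=1$ and $s<\sigma$.

For the last claim put $y=\gamma\sqrt\kappa$ and $P=\Pr(|\xi|\le y)$, and take $\psi(s,\xi)=\mathbf 1\{|\xi|\le y\}/(sP)$. Shifting a centred interval does not increase its Gaussian measure, so (3) holds whenever $\rho/s\le1/\sigma$. Otherwise $s<\sigma$, and the shift in (3) is at most $-2y$. The left side of (3) is then at most $\Pr(\xi\ge y)/(sP)$, which is below $1/\sigma$ for large $\kappa$. Finally, $\|\psi-\psi^\circ\|^2=I_\infty(1/P-1)$. ∎

**5.2. Experts and Novices.** Suppose that a fraction $f$ of the users have $u=u_1$, and the rest have $u=u_2<u_1$. Then
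$$I_\kappa\le I_\infty-\frac{f(1-f)\Delta^2}{f+(1-f)e^{\kappa\Delta^2}},\tag{14}$$
with equality for all sufficiently small $\kappa$.

To see this, keep only the constraint in which a novice imitates an expert with $\rho=1$. It reads $\langle\psi,\phi\rangle\le0$, where $\phi=\ell_\beta/f$ on experts, $\phi=-1/(1-f)$ on novices, and $\beta=-\sqrt\kappa\,\Delta$. The squared distance from $\psi^\circ$ to this half-space is $\Delta^2/\|\phi\|^2$, which gives (14).

The projection onto the half-space is $\psi^\circ-\mu\phi$, with $\mu=\Delta/\|\phi\|^2$. On novices it is a positive constant. On experts, its mean after a shift $\beta'$ is $u_1-(\mu/f)e^{\beta\beta'}$. This is nondecreasing in $\beta'$, and for small $\kappa$ it is positive for all the shifts in (3). It therefore suffices to check (3) at $\rho=1$. The only case that is not an equality is that of an expert imitating a novice. It holds because the novices' constant equals the experts' mean at $\beta'=\beta\le0$.

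Table 1 evaluates our formulas for $1\%$ of users with $\sigma=0.01$ and $99\%$ with $\sigma=1$, all in one class.

**Table 1.** Limiting value of $dR$.

| System | $\lim dR$ |
|---|---|
| Plain average, with honest users | 0.990 |
| Median | 0.397 |
| Best admissible system, $\kappa=0$ | 0.253 |
| Best admissible system, $\kappa=\infty$ | 0.0099 |

If provenance identifies the experts, then $I_0=I_\infty$ and the last two rows both equal $0.0099$. Verified provenance thus retains all the benefit that behavioural trust loses when imitation cannot be detected.

## 6. Related Work

The reputation systems of [1, 2, 3, 4] are analysed for convergence and tested against specified attacks. For non-strategic Gaussian raters with unknown variances, near-oracle accuracy over several items is known [14, 15]. Alimohammadi et al. [5] document strategic conformity and prove the efficiency of inverse residual-variance weights. They note that their result does not establish incentive compatibility. Resnick and Sami [16] bound the information that must be discarded to resist fake identities, in a model with feedback on the true outcome.

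The closest work is that of El-Mhamdi, Farhadkhani, Guerraoui and Hoang [6]. They show that the geometric median, in which every voter pulls with unit force, is asymptotically strategyproof up to the skewness of the population. Our weights at $\kappa=0$ are a provenance-weighted form of that idea. The new points are the converse, which holds for all systems, and the exact amount by which unequal pulls become possible as $\kappa$ grows. We know of no earlier determination of the optimal accuracy of truthful aggregation with private reliabilities.

Strategyproofness of medians is classical [17], and truthful estimation was developed in [7, 8]. Medians in rotated coordinates appear in [18, 19], and Jia [20] studies rigidity and worst-case optimality of medians in Euclidean space. These papers do not consider learning the reliability of a rater.

Several of our tools have antecedents. The norm test is a quota in the sense of Jackson and Sonnenschein [21]. Checking a report against correlated information underlies surplus extraction [22] and peer prediction [23], both of which use payments, and it appears without payments in [24]. Projecting a score function onto a cone, in order to obtain a constrained Fisher information, is used by Feng et al. [25] for convex M-estimation.

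## 7. Conclusions

For Gaussian raters with quadratic preferences, in the regime (2), the best accuracy of an admissible reputation system is determined by the truthful information $I_\kappa$. When imitation of the displayed scores cannot be detected, or when truthfulness must be a dominant strategy, learning whom to trust improves on a provenance-weighted median by at most the factor $\pi/2$. When imitation can be detected reliably, a linear-time rule recovers the full accuracy of known variances.

Theorem 4.1 concerns deviations by single users, and the truthfulness of Algorithm 1 is asymptotic. Coalitions, non-Gaussian noise and exact Bayesian truthfulness remain open.
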